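# K-CDFs via Random Cuts: a Short Proof of the Closed-Form Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The K-CDFs clustering procedure of Liu, Li and Zhang rests on one theorem: the projection-averaged Cramér–von Mises distance from an observation to a cluster is a quadratic form in a matrix of angles. We give a short, self-contained proof. Each entry of the matrix is $\pi$ times the probability that a random hyperplane separates two observations, and the theorem is the expectation of a one-line identity for binary variables. No spherical wedge volume or normal orthant probability is used. The proof applies in every dimension and allows ties and weights. The univariate reduction, the convergence of the Lloyd-type algorithm and the ANOVA trace formulas follow in a few lines each.

**Keywords:** Cramér–von Mises distance; projection averaging; random hyperplane; nonparametric ANOVA; K-means

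## 1 Introduction

Partitioning methods group observations by their distances to cluster centers. In K-means the centers are averages, and the usual implementation is the algorithm of Lloyd (1982). In the K-CDFs of Liu et al. (2022a), the centers are empirical cumulative distribution functions (CDFs), and the distance is a Cramér–von Mises distance averaged over all one-dimensional projections. The construction grew out of the nonparametric ANOVA of Liu et al. (2022b).

This distance is an integral over a sphere. The central result of Liu et al. (2022a), their Theorem 1, evaluates it in closed form and so makes the method computable. They derive it from a formula of Escanciano (2006) for the measure of the intersection of two hemispheres. That formula was first proved from the volume of a spherical wedge, and Kim et al. (2020) gave a second proof by normal orthant probabilities. It is stated for nonzero vectors, although zero vectors occur in every entry of the K-CDFs matrix.

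We work instead with the event that two indicators *disagree*. This event says that a uniformly inclined line falls inside a given angle, so its probability can be read off directly. The idea is borrowed from the analysis of random cuts by Goemans and Williamson (1995).

This note offers three things:

(a) a proof of the closed form in two elementary steps, with no imported lemma;

(b) the values that may be assigned to the undefined angles in the formula, with which it also holds for tied data;

(c) short derivations of Theorems 2–5 of Liu et al. (2022a) from the same random cut.

Section 2 constructs the cut and states the main theorem. Section 3 treats the weighted ANOVA and compares the argument with earlier work. Section 4 is a brief discussion. Complete proofs are in the Supplementary material that follows it.

## 2 Methodology

Fix points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, $p\ge1$, not necessarily distinct. Partition $\{1,\dots,n\}$ into nonempty sets $V_1,\dots,V_K$ of sizes $n_1,\dots,n_K$. Let $\mathbf E$ be the $n\times K$ matrix with entries $I(i\in V_k)$, and let $\mathbf D=\operatorname{diag}(n_1,\dots,n_K)$. Write $\mathbf e_{i,n}$ for the $i$-th coordinate vector of $\mathbb R^n$. Given an observation $i$ and a cluster $k$, put

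$$\mathbf w=\mathbf e_{i,n}-\mathbf E\mathbf D^{-1}\mathbf e_{k,K},\qquad\text{that is,}\qquad w_j=I(j=i)-\frac{I(j\in V_k)}{n_k}.$$

The entries of $\mathbf w$ sum to zero.

### 2.1 Random cuts for univariate data

The construction is easiest to see when $p=1$. Let $\widehat F$ and $\widehat F_k$ be the empirical CDFs of the sample and of cluster $k$. Draw an index $R$ uniformly, cut the line at $x_R$, and record the side of each point by $Z_j=I(x_j\le x_R)$. Then $\widehat F_k(x_R)$ is the average of the $Z_j$ over $V_k$, so

$$\int_{\mathbb R}[I(x_i\le x)-\widehat F_k(x)]^2\,d\widehat F(x)=\mathbb E(\mathbf w^T\mathbf Z)^2,\qquad \mathbf Z=(Z_1,\dots,Z_n)^T. \tag{1}$$

### 2.2 Random cuts for multivariate data

For $\beta$ on the unit sphere $\mathbb S^{p-1}$, let $\widehat F_\beta$ and $\widehat F_{k,\beta}$ be the empirical CDFs of the values $\beta^T\mathbf x_j$ over the sample and over $V_k$. The K-CDFs distance is

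$$d(i,k)=\frac1{c_p}\int_{\mathbb S^{p-1}}\int_{\mathbb R}[I(\beta^T\mathbf x_i\le u)-\widehat F_{k,\beta}(u)]^2\,d\widehat F_\beta(u)\,d\beta,\qquad c_p=\frac{\pi^{p/2-1}}{\Gamma(p/2)}.$$

Here $d\beta$ is surface measure (counting measure if $p=1$). Its total mass is $2\pi c_p$.

We now cut along a random hyperplane through a random observation. Take $\beta$ uniform on the sphere and, independently, $R$ uniform on $\{1,\dots,n\}$. Define

$$Z_j=I(\beta^T\mathbf x_j\le\beta^T\mathbf x_R),\qquad \bar Z_k=\frac1{n_k}\sum_{j\in V_k}Z_j. \tag{2}$$

For $\mathbf a,\mathbf b\in\mathbb R^p$, set

$$\operatorname{ang}(\mathbf a,\mathbf b)=\begin{cases}\arccos\dfrac{\mathbf a^T\mathbf b}{\|\mathbf a\|\,\|\mathbf b\|},&\text{if both vectors are nonzero},\\[2mm] \pi/2,&\text{if exactly one is zero},\\ 0,&\text{if both are zero}.\end{cases} \tag{3}$$

The main theorem is the following.

**Theorem 1** (Liu et al., 2022a, Theorem 1). *For every partition, every observation $i$ and every cluster $k$,*

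$$d(i,k)=-\mathbf w^T\mathbf K_P\mathbf w,\qquad\text{where}\qquad(\mathbf K_P)_{jl}=\frac1n\sum_{r=1}^n\operatorname{ang}(\mathbf x_j-\mathbf x_r,\mathbf x_l-\mathbf x_r).$$

The original statement uses only the first line of (3). Its summands with $r=j$ or $r=l$ then read $\arccos(0/0)$, even for continuous data, so a convention is needed. The next result shows that our choice loses nothing.

**Proposition 1.** *Replace the values $\pi/2$ and $0$ in (3) by constants $s$ and $t$. If $2s-t=\pi$, Theorem 1 remains true for all data. If the points are distinct and $\mathbf w\ne\mathbf 0$, its formula holds only when $2s-t=\pi$.*

In particular, the undefined summands cannot simply be dropped. With (3), the formula also covers discrete data, a case that Liu et al. (2022a, Section 6) left for later work.

In dimension one, the two distances above agree up to a constant.

**Theorem 2** (Liu et al., 2022a, Theorem 2). *Let $p=1$.*

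*(i) The integral in (1) equals $\mathbf w^T\mathbf K\mathbf w$, where $(\mathbf K)_{jl}=n^{-1}\sum_rI(x_j\le x_r)I(x_l\le x_r)$.*

*(ii) If the points are distinct, as holds almost surely for a sample from a continuous law, then $d(i,k)$ is $2\pi$ times that integral.*

The Lloyd-type algorithm repeatedly sends every observation $i$ to a cluster minimizing $d(i,k)$ and then recomputes the distances. A cluster that becomes empty is discarded.

**Theorem 3** (Liu et al., 2022a, Theorem 3). *No iteration increases the objective $n^{-1}\sum_k\sum_{i\in V_k}d(i,k)$. After finitely many iterations the objective is constant and every observation lies in a nearest cluster.*

## 3 Trace formulas for K-CDFs

### 3.1 Weighted ANOVA decomposition

Give the observations weights $\boldsymbol\omega=(\omega_1,\dots,\omega_n)^T$ with $\omega_j>0$. Put $m=\sum_j\omega_j$, $m_k=\sum_{j\in V_k}\omega_j$, $\boldsymbol\Omega=\operatorname{diag}(\boldsymbol\omega)$ and $\mathbf H_\omega=\mathbf I_n-\boldsymbol\omega\mathbf 1_n^T/m$. Let $\widehat F^\omega_\beta$ and $\widehat F^\omega_{k,\beta}$ be the weighted empirical CDFs, and abbreviate

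$$\|f\|_\omega^2=\frac1{c_p}\int_{\mathbb S^{p-1}}\int_{\mathbb R}f(\beta,u)^2\,d\widehat F_\beta^\omega(u)\,d\beta.$$

The total, within-cluster and between-cluster variations are

$$\begin{aligned}
S_T&=\frac1m\sum_i\omega_i\,\|I(\beta^T\mathbf x_i\le u)-\widehat F^\omega_\beta(u)\|_\omega^2,\\
S_W&=\frac1m\sum_k\sum_{i\in V_k}\omega_i\,\|I(\beta^T\mathbf x_i\le u)-\widehat F^\omega_{k,\beta}(u)\|_\omega^2,\\
S_B&=\frac1m\sum_km_k\,\|\widehat F^\omega_{k,\beta}(u)-\widehat F^\omega_\beta(u)\|_\omega^2.
\end{aligned}$$

**Theorem 4** (Liu et al., 2022a, Theorems 4 and 5). *(i) $S_T=S_W+S_B$.*

*(ii) With $(\mathbf K_P^\omega)_{jl}=m^{-1}\sum_r\omega_r\operatorname{ang}(\mathbf x_j-\mathbf x_r,\mathbf x_l-\mathbf x_r)$,*

$$\begin{aligned}
S_T&=-\frac1m\operatorname{tr}\big(\mathbf H_\omega\boldsymbol\Omega\mathbf H_\omega^T\mathbf K_P^\omega\big),\\
S_B&=-\frac1m\operatorname{tr}\big(\mathbf E^T\boldsymbol\Omega\mathbf H_\omega^T\mathbf K_P^\omega\mathbf H_\omega\boldsymbol\Omega\mathbf E(\mathbf E^T\boldsymbol\Omega\mathbf E)^{-1}\big).
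\end{aligned}$$

For unit weights, $\mathbf H_\omega$ is symmetric and idempotent and $\mathbf E^T\boldsymbol\Omega\mathbf E=\mathbf D$, which gives the unweighted formulas. Since $S_T$ does not depend on the partition, minimizing $S_W$ is a trace maximization problem.

### 3.2 Related works

The route of Liu et al. (2022a) passes through Escanciano's formula

$$\int_{\mathbb S^{p-1}}I(\beta^T\mathbf a\le0)I(\beta^T\mathbf b\le0)\,d\beta=c_p\{\pi-\operatorname{ang}(\mathbf a,\mathbf b)\},\qquad\mathbf a,\mathbf b\ne\mathbf 0. \tag{4}$$

Kim et al. (2020) build on the same formula. Under a continuity assumption, they identify the population two-sample distance with an energy distance for the expected angle. This is the closest earlier statistical result.

Replacing products of indicators by disagreements simplifies the argument in three ways. The geometry reduces to the length of one interval. The angle matrix is itself $\pi$ times a matrix of probabilities, with no additive constant to remove. Finally, coincident points obey the same formula as all other points, so they produce no extra terms. This comparison rests on the main text of Liu et al. (2022a), as we have not seen their supplement.

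Both ingredients of our proof are classical. The separation probability $\theta/\pi$, and its summation over weighted pairs, appear in Goemans and Williamson (1995). Computing it inside a plane is the textbook argument (Williamson and Shmoys, 2011); see also Feldman and Klain (2009) on angles as probabilities. The zero-sum identity goes back to Schoenberg (1938). Combining the two is the standard way to show that spheres have negative type (Deza and Laurent, 1997; Lyons, 2020). Weighted decompositions for general distances of negative type are given by França et al. (2021). Our contribution is to recognize that this argument, centered at a random observation, is a complete proof of Theorem 1.

## 4 Discussion

Theorem 1 is elementary, so the possible saving is modest. The proof below leaves one algebraic identity and one geometric fact. The geometric fact cannot be avoided, because it is itself a three-point case of the theorem (Section A.6). We do not revisit the spectral relaxation theorem, which Liu et al. (2022a) take from earlier work, or the consistency theorem in their supplement.

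## Supplementary material

### A.1 Proof of Theorem 1

Integration against $d\widehat F_\beta(u)$ is averaging over $u=\beta^T\mathbf x_R$, and the sphere has mass $2\pi c_p$. In the notation (2), the definition of the distance therefore reads

$$d(i,k)=2\pi\,\mathbb E(Z_i-\bar Z_k)^2=2\pi\,\mathbb E(\mathbf w^T\mathbf Z)^2. \tag{5}$$

*Step 1: the square counts disagreements.* Since $\sum_jw_j=0$ and each $Z_j$ is $0$ or $1$,

$$(\mathbf w^T\mathbf Z)^2=-\frac12\sum_{j,l}w_jw_l(Z_j-Z_l)^2=-\frac12\sum_{j,l}w_jw_l\,I(Z_j\ne Z_l). \tag{6}$$

*Step 2: disagreement has probability angle$/\pi$.* Condition on $R=r$. Put $\mathbf a=\mathbf x_j-\mathbf x_r$, $\mathbf b=\mathbf x_l-\mathbf x_r$ and $\theta=\operatorname{ang}(\mathbf a,\mathbf b)$, so that $Z_j=I(\beta^T\mathbf a\le0)$ and $Z_l=I(\beta^T\mathbf b\le0)$. We claim that

$$\mathbb P(Z_j\ne Z_l\mid R=r)=\theta/\pi. \tag{7}$$

Let $p\ge2$ and $\mathbf a,\mathbf b\ne\mathbf 0$. Take a plane through the origin in which $\mathbf a$ and $\mathbf b$ have polar angles $0$ and $\theta$. Almost surely the hyperplane $\beta^\perp$ contains neither vector, and so meets the plane in a line, of inclination $T\in[0,\pi)$. Rotating the plane while fixing its orthogonal complement preserves the law of $\beta$ and shifts $T$ modulo $\pi$. Hence $T$ is uniform. The line separates $\mathbf a$ from $\mathbf b$ exactly when $0<T<\theta$, which gives (7).

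The other cases are immediate. If both vectors are zero, both indicators equal $1$. If exactly one is zero, one indicator equals $1$ and the other is a fair coin. If $p=1$ and neither is zero, the indicators differ exactly when $\theta=\pi$.

Averaging (7) over $r$ gives $\mathbb P(Z_j\ne Z_l)=(\mathbf K_P)_{jl}/\pi$. The expectation of (6) is thus $-\mathbf w^T\mathbf K_P\mathbf w/(2\pi)$, and (5) completes the proof. $\square$

### A.2 Proof of Proposition 1

Fix $r$ and put $\delta_j=I(\mathbf x_j=\mathbf x_r)$. The new convention adds

$$(s-\pi/2)(\delta_j+\delta_l-2\delta_j\delta_l)+t\,\delta_j\delta_l$$

to the $(j,l)$ angle at $\mathbf x_r$. Terms that depend on only one of $j,l$ vanish when summed against $w_jw_l$. Hence $-\mathbf w^T\mathbf K_P\mathbf w$ changes by

$$\frac{2s-t-\pi}{n}\sum_{r=1}^n\Big(\sum_{j:\,\mathbf x_j=\mathbf x_r}w_j\Big)^2.$$

This is zero if $2s-t=\pi$. For distinct points it equals $(2s-t-\pi)\|\mathbf w\|^2/n$, which gives the converse. $\square$

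### A.3 Proof of Theorem 2

For the cut of Section 2.1, $\mathbf K=\mathbb E(\mathbf Z\mathbf Z^T)$, so (i) is (1).

For (ii), relabel so that $x_1<\dots<x_n$, and put $C_r=w_1+\dots+w_r$. For the cut (2), $\mathbf w^T\mathbf Z$ equals $C_R$ when $\beta=1$ and $-C_{R-1}$ when $\beta=-1$. These have the same mean square, since $C_0=C_n=0$. The first mean square is the integral in (1), so (5) gives the result. $\square$

### A.4 Proof of Theorem 3

By (5), the objective is $(2\pi/n)\,\mathbb E\sum_k\sum_{i\in V_k}(Z_i-\bar Z_k)^2$. With the old averages held fixed, reassignment does not increase it, and decreases it strictly unless every observation was already in a nearest cluster. Updating the averages does not increase the sum for any value of $\mathbf Z$, because a mean minimizes the sum of squared deviations. There are finitely many partitions, so only finitely many strict decreases occur. $\square$

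### A.5 Proof of Theorem 4

Draw $R$ with $\mathbb P(R=r)=\omega_r/m$. Let $\bar Z$ and $\bar Z_k$ now be the weighted averages of the $Z_j$ over the sample and over $V_k$. As in (5), $S_T$, $S_W$ and $S_B$ are $2\pi/m$ times the expectations of the three sums in

$$\sum_i\omega_i(Z_i-\bar Z)^2=\sum_k\sum_{i\in V_k}\omega_i(Z_i-\bar Z_k)^2+\sum_km_k(\bar Z_k-\bar Z)^2. \tag{8}$$

This identity holds because $\sum_{i\in V_k}\omega_i(Z_i-\bar Z_k)=0$, and it proves (i).

Equation (6) holds for every zero-sum vector, and (7) does not depend on the law of $R$. Applying them column by column to any matrix $\mathbf W$ with $\mathbf 1_n^T\mathbf W=\mathbf 0$ gives

$$2\pi\,\mathbb E\|\mathbf W^T\mathbf Z\|^2=-\operatorname{tr}(\mathbf W^T\mathbf K_P^\omega\mathbf W). \tag{9}$$

We have $\mathbf 1_n^T\mathbf H_\omega=\mathbf 0$ and $\mathbf H_\omega^T\mathbf Z=\mathbf Z-\bar Z\mathbf 1_n$. The first and last sums in (8) are therefore $\|\mathbf W^T\mathbf Z\|^2$ for

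$$\mathbf W=\mathbf H_\omega\boldsymbol\Omega^{1/2}\qquad\text{and}\qquad\mathbf W=\mathbf H_\omega\boldsymbol\Omega\mathbf E(\mathbf E^T\boldsymbol\Omega\mathbf E)^{-1/2},$$

respectively. Equation (9) and cyclicity of the trace give (ii). $\square$

### A.6 The three-point case

Let $\mathbf a\ne\mathbf b$ be nonzero vectors at angle $\theta$, and let $q$ be the probability that $\beta^\perp$ separates them. Take the data $(\mathbf a,\mathbf b,\mathbf 0)$, with $i=1$ and $V_k=\{2\}$. Then (5) and (3) give

$$d(i,k)=\frac{2\pi}3\Big(\frac12+\frac12+q\Big),\qquad-\mathbf w^T\mathbf K_P\mathbf w=\frac23(\pi+\theta).$$

For these data, Theorem 1 says exactly that $q=\theta/\pi$. The probability that both $\beta^T\mathbf a\le0$ and $\beta^T\mathbf b\le0$ is $(1-q)/2$, so Escanciano's formula (4) follows as a corollary.

## References

Deza, M. M. and Laurent, M. (1997). *Geometry of Cuts and Metrics*. Springer.

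Escanciano, J. C. (2006). A consistent diagnostic test for regression models using projections. *Econometric Theory*, 22(6):1030–1051.

Feldman, D. V. and Klain, D. A. (2009). Angles as probabilities. *American Mathematical Monthly*, 116. arXiv:0809.3459.

França, G., Rizzo, M. L., and Vogelstein, J. T. (2021). Kernel k-groups via Hartigan's method. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 43(12):4411–4425.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145.

Kim, I., Balakrishnan, S., and Wasserman, L. (2020). Robust multivariate nonparametric tests via projection averaging. *Annals of Statistics*, 48(6):3417–3441.

Liu, J., Li, J., and Zhang, R. (2022a). K-CDFs: a nonparametric clustering algorithm via cumulative distribution function. Manuscript dated June 7, 2022.

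Liu, J., Si, Y., Xu, W., and Zhang, R. (2022b). A new nonparametric extension of ANOVA via a projection mean variance measure. *Statistica Sinica*, 32(1):367–390.

Lloyd, S. (1982). Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28(2):129–137.

Lyons, R. (2020). Strong negative type in spheres. *Pacific Journal of Mathematics*, 307. arXiv:1905.02863.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44(3):522–536.

Williamson, D. P. and Shmoys, D. B. (2011). *The Design of Approximation Algorithms*. Cambridge University Press.
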